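# Uniform Convergence Rates for Scalar Diffusions with an Arbitrary Speed Measure: Damping by Local Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the volatility of a scalar diffusion can be learned, with no regularity, from $n$ equally spaced observations of one path over a fixed time span. The target is the speed measure $m$, which equals $dx/\sigma^2(x)$ in the classical case but may be singular or have atoms. The loss is the Kolmogorov distance on an interval where the local time exceeds a given threshold. We construct a bandwidth-free estimator that damps each observation according to the local time already spent at its position. For driftless processes on a bounded interval and every finite $m$ with full support, we prove an explicit nonasymptotic risk bound and a two-point lower bound at $m$ itself. Over the class $|S|^{\beta}\lesssim m(S)\lesssim |S|^{\alpha}$, where $S$ ranges over intervals and $0\le\alpha\le1\le\beta$, the bounds agree up to logarithms. The minimax exponent is $\max\{\frac{\alpha}{1+\alpha},\frac12(\frac{\alpha}{1+\alpha}+\frac1{1+\beta})\}$, and the estimator attains it without knowing $\alpha$ or $\beta$. The rate is $n^{-1/2}$ for every measurable $\sigma$ bounded away from zero, every doubling measure, and every bounded $\sigma$ with $\int\sigma^{-3}<\infty$. The upper bounds persist in probability under an unknown drift $\mu$ with $\mu/\sigma^2$ square integrable.

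*Keywords:* Diffusion process; speed measure; uniform convergence; local time; minimax rate.
*JEL codes:* C14; C22; C58.

## 1 Introduction

This paper studies uniform estimation of the volatility of a process

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1}$$

observed at times $0,\Delta,\dots,n\Delta=T$. Kanaya (2015) sought uniform rates under the weakest possible conditions on $X$. He inserted a damping function into the Nadaraya-Watson estimators in order to dispense with moments and to admit unbounded invariant densities. His results still assume smooth coefficients, stationarity, mixing and $T\to\infty$. We ask what remains possible when all of these are dropped.

The first difficulty is the choice of target, since the values of a merely measurable $\sigma$ at individual points have no statistical meaning. We estimate the speed measure $m(dx)=dx/\sigma^2(x)$, uniformly over intervals. This measure determines the law of the driftless process, and convergence of speed measures implies convergence of the processes (Stone, 1963). It also exists for diffusions in Feller's sense that have no coefficient $\sigma$, such as those with sticky points.

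The second difficulty is that increments need not be approximately normal at any scale, so there is no expansion with which to control discretization bias. The third is that, for fixed $T$, the occupation measure of the path is $m$ multiplied by the local time, which is random, rough and unobserved.

We address these difficulties by letting the damping depend on accumulated local time. With $\operatorname{sgn}0:=0$, put

$$D_i(a):=|X_{i\Delta}-a|-|X_{(i-1)\Delta}-a|-\operatorname{sgn}(X_{(i-1)\Delta}-a)\,[X_{i\Delta}-X_{(i-1)\Delta}]$$

and $\hat L_i:=\sum_{j=1}^iD_j$. This is the discrete Tanaka approximation of local time. Our estimator is

$$\hat m(S):=\Delta\sum_{i=1}^n \mathbf 1_S(X_{i\Delta})\,B\big(\hat L_i(X_{i\Delta})\big), \tag{2}$$

where the damping function $B$ is a probability density on $[0,\ell]$. The process spends time $m(da)$ at $a$ per unit of local time there. Once the local time has passed $\ell$, the damped time is therefore $m(da)$, however long the path goes on to stay. No spatial smoothing is involved.

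For driftless processes, Theorem 1 bounds the risk of (2) at every speed measure, and Theorem 2 constructs indistinguishable alternatives. Together they give the minimax exponent over classes with power bounds on the mass of intervals (Theorem 3) and broad conditions for the parametric rate (Theorem 4). The same rates carry over to barrier option prices (Corollary 1).

Among related studies, Florens-Zmirou (1993), Hoffmann (1999) and Jacod (2000) treat a fixed span. Bandi and Phillips (2003) allow nonstationarity, and Gobet, Hoffmann and Reiß (2004) and Chorowski (2018) allow low frequencies. Ella-Mintsa (2025) gives recent minimax results. All of these assume that $\sigma$ is smooth. The closest work on irregular models concerns an isolated singularity: a jump of $\sigma$ in Lejay and Pigato (2018) and Robert (2023), or a sticky point in Anagnostakis (2022) and Anagnostakis and Mazzonetto (2024). The last two prove consistency, and the last describes the rate of local time approximation at a sticky point as open. We know of no earlier rate for a general speed measure.

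Several of our tools have precedents. Discrete approximations of local time are studied by Jacod (1998), and the restriction to a region of large local time follows Hoffmann (1999). Grids adapted to $m$ are used for simulation by Ankirchner, Kruse and Urusov (2020) and Anagnostakis, Lejay and Villemonais (2022). The proofs use a martingale corrector in the spirit of Kipnis and Varadhan (1986) and the exponential weights of Combes and Thomas (1973).

Section 2 describes the model, and Section 3 introduces the partition that governs the rates. Section 4 states the general bounds, and Section 5 derives explicit rates. All proofs are in the Appendix. We write $|S|$ for the length of an interval and $m(f):=\int f\,dm$. The constants $c,C>0$ may change from line to line.

## 2 Framework

Let $J:=(0,1)$. Let $Y$ be a Brownian motion started at $x_0\in J$ and stopped on leaving $J$, with local time $\Lambda^a_u$.

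**A1.** $m$ is a finite Borel measure on $J$ that charges every nonempty open interval. The process $X$ is $Y$ run with the inverse of the clock $\Theta_u:=\int\Lambda_u^a\,m(da)$, and it stays at $0$ or $1$ after reaching them.

If $m(dx)=dx/\sigma^2(x)$, then $X$ solves (1) with $\mu=0$ until it is stopped. In general, $X$ is a bounded continuous martingale and a strong Markov process. Its local time $L_t^a$ is the time change of $\Lambda$.

We use the following classical facts (Itô and McKean, 1965, Chs. 4-5). The process killed at $\{0,1\}$ has a continuous symmetric transition density $p_t(x,y)$ with respect to $m$. Its semigroup is $P_t=e^{-tH}$, where $H$ is the self-adjoint operator on $L^2(m)$ with form $\frac12\int|u'|^2dx$ on the Sobolev space $H_0^1(J)$. Moreover,

$$E_xL_t^a=\int_0^tp_s(x,a)\,ds,\qquad \int_0^\infty p_s(x,x)\,ds=2x(1-x). \tag{3}$$

**B1.** For a given $\ell\in(0,1]$, $B(l):=2\ell^{-1}(1-l/\ell)^+$ and $G(l):=\int_0^lB$.

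**Loss:** Fix a compact interval $I\subset J$ of positive length, and define

$$\|\tilde m-m\|_I:=\sup_{\text{intervals }S\subset I}|\tilde m(S)-m(S)|,\qquad \Omega:=\{\min_{a\in I}L_T^a\ge2\ell\}.$$

Some restriction of this kind is needed, because the path says nothing about places it has not visited. Almost surely, $\Omega$ occurs for all small $\ell$ if $I$ lies in the interior of the range of the path.

**Drift and Unbounded State Spaces:** Suppose that $b:=\mu/\sigma^2\in L^2(J)$. Applying the same time change to the solution of $dY=b(Y)\,du+dW$ gives a solution of (1). The stopped law of this $Y$ is absolutely continuous with respect to that of Brownian motion, because $\int b^2(Y_u)\,du=\int b^2(a)\Lambda^a\,da<\infty$ up to the exit time (Liptser and Shiryaev, 2001, Ch. 7). The density does not involve $m$, $\Delta$ or $n$. Hence, for each fixed $b$, every upper bound in expectation below yields the same $O_p$ bound, uniformly in $m$.

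The estimator does not use $J$. For fixed $T$, a nonexplosive diffusion on an open interval stays in a large compact subinterval with probability close to one. After an affine change of variable, the $O_p$ rates of Section 5 therefore hold for such a process whenever the conditions on $m$ and $b$ hold on compact sets.

**Asymptotic Scheme:** Theorems 1 and 2 are inequalities valid for every $n$. In Section 5, $T$ is fixed and $\Delta=T/n\to0$.

## 3 Crossing Times of Diffusion Processes

Kanaya (2015) controls discretization through path continuity. We do not use the modulus on $[0,\infty)$ in his Theorem 6. It cannot hold as written, because Brownian increments over consecutive intervals of a fixed length are i.i.d. normal and hence unbounded. We instead measure displacement on a scale set by $m$.

For $0\le x<y\le1$, define the *crossing time*

$$\tau(x,y):=\int_{(x,y)}\frac{(z-x)(y-z)}{y-x}\,m(dz).$$

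It is half the mean duration of a direct passage from $x$ to $y$. It is continuous in the endpoints and increases with the interval.

The *partition at level $s$* is defined by $y_0:=0$ and $\tau(y_{k-1},y_k)=s$. The last cell ends at $1$ and may have a smaller crossing time. Put $J_k:=(y_{k-1},y_k]\cap J$, $\delta_k:=|J_k|$ and $m_k:=m(J_k)$. Every cell but the last satisfies $\delta_km_k\ge4s$, so there are finitely many cells. When locating $X$, we assign $0$ and $1$ to the end cells.

**Lemma 1.** *Assume A1 and take the partition at level $\Delta$. For each $c>0$ there is a constant $C$, depending only on $c$, such that for all $a\in J$ and all $i,j$,*

$$\int_J E_x\big[D_1(a);\,X_0\in J_i,\ X_\Delta\in J_j\big]\,m(dx)\le C\Delta\, e^{-c|i-j|}.$$

Thus few cells are crossed in one step, however unequal their lengths and masses may be. For the partition at level $\Delta$ and any fixed $\kappa\ge2$, define

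$$w_k:=\sum_j\kappa^{-|j-k|}\delta_j,\qquad \varepsilon_\Delta(m)^2:=\Delta\,m(J)+\sum_kw_km_k^2. \tag{4}$$

Note that $\delta_k\le w_k\le1$ and $\sum_kw_k\le3$. Informally, the local time in $J_k$ is measured with variance of order $w_k$, which gives variance $w_km_k^2$ for the mass of that cell.

## 4 General Convergence Results

**Theorem 1** (Upper Bound). *Assume A1, B1 and $\Delta\le m(J)$. For every $n$ and $x_0$, with $C$ depending only on $\kappa$,*

$$E\sup_{\text{intervals }S\subset J}\Big|\hat m(S)-\int_SG(\hat L_n)\,dm\Big|\le C\ell^{-2}\varepsilon_\Delta(m), \tag{5}$$

$$E\big[\|\hat m-m\|_I\,\mathbf 1_\Omega\big]\le C\ell^{-2}\varepsilon_\Delta(m). \tag{6}$$

Since $G=1$ on $[\ell,\infty)$, inequality (5) also gives (6) with $\Omega$ replaced by the observable event $\{\inf_I\hat L_n\ge\ell\}$.

For the lower bound, assume $\Delta\le m(J)/2$ and put $d:=\lceil12\log(m(J)/\Delta)\rceil$. Call a subinterval of $J$ *fast* if its crossing time is at most $\Delta/(4d)$. An open interval $W$ is a *window with margin $h$* if:

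- some point divides $W$ into two fast intervals;
- each endpoint of $W$ is the midpoint of a fast interval of length at least $h$.

A window can carry a large mass near its dividing point. Let $\mathbb P_m$ denote the law of the observations.

**Theorem 2** (Lower Bound). *Assume A1 and $\Delta\le m(J)/2$. Let $W_1,\dots,W_N$ be disjoint windows with margins $h_k$ and union $A$. For every $n$, $x_0$ and $t\in[0,1/4]$,*

$$\big\|\mathbb P_m-\mathbb P_{(1+t\mathbf 1_A)m}\big\|_{TV}\le C\Big\{t\,d^3\Big(\sum_kh_k^{-1}\Big)^{1/2}+\frac{\Delta}{m(J)}\Big\}. \tag{7}$$

*Suppose further that $\underline\varepsilon:=(\sum_kh_km(W_k)^2)^{1/2}\ge\Delta$. Then for each $\eta\in(0,1/4]$ there is a measure $m'$ with $m\le m'\le2m$ and $m'=m$ off $A$, such that*

$$m'(A)-m(A)\ge c\,\eta\,d^{-7/2}\,\underline\varepsilon,\qquad \|\mathbb P_m-\mathbb P_{m'}\|_{TV}\le C\{\eta+\Delta/m(J)\}.$$

*The constants are absolute.*

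**Remark 1.** For any $m$, take the partition at level $s=\Delta/(4d)$. The interval $W_k$ between the midpoints of $J_k$ and $J_{k+1}$ is a window with margin $h_k=\min(\delta_k,\delta_{k+1})$. Suppose that neighboring lengths differ by at most a factor $K$, and take $\kappa=2K$. Then $w_k\le3\delta_k$, and every interior cell satisfies

$$\delta_km_k^2\le3K\{h_{k-1}m(W_{k-1})^2+h_km(W_k)^2\}+12s\,m_k.$$

In this case the sums in the two theorems correspond term by term, apart from the end cells, the parametric term and the logarithmic change of level. If neighboring lengths are very unequal, the bounds can differ at an individual $m$.

## 5 Uniform Convergence Rates of the Damped Estimator

For $0\le\alpha\le1\le\beta<\infty$, let $\mathcal M(\alpha,\beta,K)$ be the class of measures satisfying

$$K^{-1}|S|^\beta\le m(S)\le K|S|^\alpha$$

for all intervals $S\subset J$ of positive length. Define

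$$\gamma:=\begin{cases}\dfrac{\alpha}{1+\alpha},&\alpha\beta\ge1,\\[2mm] \dfrac12\Big(\dfrac{\alpha}{1+\alpha}+\dfrac1{1+\beta}\Big),&\alpha\beta\le1.\end{cases}$$

**Theorem 3** (Minimax Rate). *Assume A1 and B1, and fix $T,x_0,I,\alpha,\beta$. If $K$ is large enough and $\ell$ is small enough, then for all large $n$,*

$$\frac{c\,n^{-\gamma}}{(\log n)^{6}}\le\inf_{\tilde m}\sup_{m\in\mathcal M(\alpha,\beta,K)}E\big[\|\tilde m-m\|_I\mathbf 1_\Omega\big]\le\sup_{m\in\mathcal M(\alpha,\beta,K)}E\big[\|\hat m-m\|_I\mathbf 1_\Omega\big]\le Cn^{-\gamma}.$$

*The infimum is over all estimators. The upper bound holds for every $K$ and every $\ell\in(0,1]$.*

The exponent $\alpha$ limits how strongly the process can be trapped, and $\beta$ limits how fast it can move. The two regimes meet at $\alpha\beta=1$, and above this curve only trapping matters. The case $\alpha=0$, $\beta=1$ allows any number of sticky points at unknown locations and gives $\gamma=1/4$.

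We call $m$ *doubling* if $m(S)\le Km(S')$ for some $K$ and all adjacent intervals $S,S'\subset J$ of equal positive length.

**Theorem 4** (Consistency and the Parametric Rate). *Assume A1.*

*(i) For every $m$, $\varepsilon_\Delta(m)\to0$ as $\Delta\to0$.*

*(ii) If $m=dx/\sigma^2$ with $\sigma$ measurable and $\sigma\ge\underline\sigma>0$, then $\varepsilon_\Delta(m)\le7\sqrt\Delta/\underline\sigma$.*

*(iii) If $m$ is doubling, then $\varepsilon_\Delta(m)^2\le C\Delta\,m(J)$, where $\kappa$ and $C$ depend only on the doubling constant.*

*(iv) If $m=dx/\sigma^2$ with $0\le\sigma\le\bar\sigma$, then $\varepsilon_\Delta(m)^2\le C\bar\sigma\Delta\int_J\sigma^{-3}dx$. The power $3$ cannot be lowered: for $2<q<3$, large $K$ and small $\ell$, the minimax risk over $\{\sigma\le1,\ \int\sigma^{-q}\le K\}$ is not $O(n^{-1/2})$.*

Part (iii) covers $\sigma(x)=|x-x_*|^p$ for all $p<1/2$. It also covers singular doubling measures, for which no diffusion function exists.

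**Derivative Prices:** One motive for uniform rates is plug-in pricing (Aït-Sahalia, 1996; Kristensen, 2008). For any finite measure $\tilde m$, let $X^{\tilde m}$ be Brownian motion stopped on leaving $I$ and run with the right-continuous inverse of its $\tilde m$-clock. For $\tilde m=\hat m$, this is a finite birth and death chain. Put $\pi_{\tilde m}(t,x,k):=E_x(X_t^{\tilde m}-k)^+$.

**Corollary 1.** *Under the conditions of Theorem 1,*

$$E\Big[\mathbf 1_\Omega\sup_{t>0;\ x,k\in I}t\,|\pi_{\hat m}(t,x,k)-\pi_m(t,x,k)|\Big]\le C\ell^{-2}\varepsilon_\Delta(m).$$

## 6 Concluding Remark

On the well-visited part of the state space, the speed measure can be estimated uniformly without smoothness, ellipticity, stationarity or mixing. Over the classes of Theorem 3, the optimal exponent is determined by the mass of small intervals, and one estimator attains it throughout. We have not determined the exact logarithmic factors, the limit distribution, or the optimal rate at individual measures whose neighboring cells have very unequal lengths.

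## 7 Appendix

In Sections 7.1-7.3 we take $\Delta=1$. This change of time unit divides $m$, $\hat m$ and $\varepsilon_\Delta$ by $\Delta$, and leaves the partition and the local times unchanged. Write

$$M:=m(J)\ge1,\qquad \varepsilon:=\varepsilon_1(m)\ge\sqrt M,\qquad \bar E:=\int_JE_x[\,\cdot\,]\,m(dx).$$

Let $\zeta_v$ be the hitting time of $v$. Functions on $J$ are set to zero at $0$ and $1$.

Since $p_t(x,x)$ decreases in $t$, (3) gives $\sum_{i\ge1}p_i(x,x)\le1/2$. Also $p_i(x,y)^2\le p_i(x,x)p_i(y,y)$. By the Cauchy-Schwarz inequality and symmetry, for $f\ge0$,

$$E_x\sum_{i\ge1}f(X_i)\le m(f),\qquad \bar Ef(X_1)\le m(f). \tag{8}$$

The function $D_i$ vanishes off the segment joining $X_{i-1}$ to $X_i$, and

$$0\le D_i(a)\le2|X_i-a|,\qquad E_xD_1(a)=E_xL_1^a. \tag{9}$$

The equality follows from Tanaka's formula and the martingale property.

### 7.1 Proofs of the Crossing Bound and Related Results

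**Proof of Lemma 1.** Let $0<u\le v\le1$, and suppose that $[u,v]$ contains $N$ cells of crossing time $1$. We first show that

$$\bar E[X_1-u;\ X_0\le u,\ X_1\ge v]\le Ce^{-cN}. \tag{10}$$

Fix $\lambda>0$ and put $q:=1+2\lambda$. Let $\psi$ solve $\psi''=2\lambda\psi\,m$ with $\psi(0)=0$ and $\psi'(0)=1$, where derivatives are taken from the right. Then $\psi$ is increasing and convex, and $E_xe^{-\lambda\zeta_v}=\psi(x)/\psi(v)$ for $x\le v$.

If $\tau(x,y)=1$, then $\int_{(x,y)}(y-z)\,m(dz)$ and $\int_{(x,y)}(z-x)\,m(dz)$ are both at least $1$. Inserting $\psi(z)\ge\psi(x)$ and $\psi(z)\ge\psi'(x)(z-x)$ into the equation gives, respectively,

$$\psi(y)\ge q\psi(x),\qquad \psi'(y-)\ge q\psi'(x). \tag{11}$$

Hence $\Pr_u(\zeta_v\le1)\le e^\lambda q^{-N}$. The reflected argument gives the same bound for $\Pr_v(\zeta_u\le1)$.

Split $X_1-u$ into $X_1-v$ and $v-u$. The first part contributes nothing if $v=1$. Otherwise, by Tanaka's formula and symmetry,

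$$\bar E[(X_1-v)^+;X_0\le u]=\frac12\int_0^1\!\!\int_{(0,u]}p_s(v,x)\,m(dx)\,ds\le\tfrac12\Pr\nolimits_v(\zeta_u\le1).$$

The second part contributes at most

$$(v-u)\,e^\lambda\int_{(0,u]}\frac{\psi\,dm}{\psi(v)}\le\frac{e^\lambda(v-u)\psi'(u)}{2\lambda\psi(v)}.$$

Let $z$ be the midpoint of $[u,v]$. One half of $[u,v]$ contains at least $(N-1)/2$ of the cells. If it is the left half, use $\psi(v)\ge(v-z)\psi'(z)$ and the second inequality in (11). If it is the right half, use $\psi(z)\ge(z-u)\psi'(u)$ and the first. In both cases

$$\psi(v)\ge\tfrac12(v-u)\psi'(u)q^{(N-1)/2}.$$

Taking $\lambda$ large proves (10).

For an upward crossing of $a$ from $J_i$ to $J_j$, apply (10) with $u=\min(a,y_i)$ and $v=\max(a,y_{j-1})$. Here $D_1(a)\le2(X_1-u)$ and $N\ge j-i-1$. Downward crossings follow by reflection. □

Let $\nu$ be the measure equal to $(1+w_km_k)\,m$ on $J_k$. Then

$$m\le\nu,\qquad \nu(J)=\varepsilon^2,\qquad \sum_kw_km_k\le\sqrt3\,\varepsilon. \tag{12}$$

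**Lemma 2.** *For Borel $f:J\to[0,1]$, put $\xi(f):=\int fD_1\,dm$. Then $\bar E\xi(f)^2\le C\nu(f)$ and $\bar E\xi(f)^4\le C\nu(f)^2$. Also $\bar ED_1(a)^2\le Cw_k$ for $a\in J_k$.*

**Proof.** Consider the event $\{X_0\in J_i,X_1\in J_j\}$, and put $N:=|i-j|$ and $f_k:=f\mathbf 1_{J_k}$. Only the $N+1$ indices $k$ from $i$ to $j$ contribute. For each of them, $D_1\le2|X_1-X_0|\le2\kappa^Nw_k$. Hence, for $p=2,4$,

$$\xi(f)^p\le(N+1)^{p-1}\sum_k\big(2\kappa^Nw_k\,m(f_k)\big)^{p-1}\xi(f_k).$$

For given $k$ and $N$ there are at most $2(N+1)$ relevant pairs $(i,j)$. Lemma 1 with large $c$ therefore gives

$$\bar E\xi(f)^p\le C\sum_kw_k^{p-1}m(f_k)^p.$$

Since $\sum_kw_km(f_k)^2\le\nu(f)$ and $w_k\le1$, the first two claims follow. The third follows in the same way from $D_1(a)^2\le2\kappa^Nw_kD_1(a)$. □

Let $V$ be $H_0^1(J)$ with the norm $\|u\|_V^2:=\frac12\int|u'|^2dx+\int|u|^2dm$. Its reproducing kernel is $g_1(x,y):=\int_0^\infty e^{-s}p_s(x,y)\,ds$. Put

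$$r(x):=g_1(x,x)=\sup_{\|u\|_V\le1}|u(x)|^2\le\tfrac12.$$

**Lemma 3.** *We have $r\le C\delta_k$ on $J_k$ and $\int_{J_k}r\,dm\le4$. There are an absolute constant $\theta>0$ and a linear map $Q:L^2(m)\to V$ such that, for bounded Borel $\phi$ and every $x\in J_k$,*

$$(P_1-1)Q\phi(x)=\int_0^1P_s\phi(x)\,ds-P_1\phi(x), \tag{13}$$

$$|Q\phi(x)|^2\le Cr(x)\sum_je^{-2\theta|j-k|}\int_{J_j}\phi^2\,dm. \tag{14}$$

**Proof.** On every cell but the last, $\delta_km_k\ge4$. Comparing $u\in V$ with its $m$-average over the cell gives

$$\sup_{J_k}|u|^2\le C\delta_k\Big(\int_{J_k}|u'|^2dx+\int_{J_k}|u|^2dm\Big). \tag{15}$$

On the last cell, (15) holds because $u(1)=0$. Thus $r\le C\delta_k$ on $J_k$.

Next, $r=\sum_i|f_i|^2$ for any orthonormal basis $(f_i)$ of $V$. The space $V$ is the orthogonal sum of the functions vanishing off the interior of $J_k$, the functions vanishing on $J_k$, and a space of dimension at most two. Their contributions to $\int_{J_k}r\,dm$ are at most $2\tau(y_{k-1},y_k)\le2$, $0$ and $2$, respectively.

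Define $Q:=F(H)$, where

$$F(z):=\frac1{e^z-1}-\frac1z.$$

The identity $(e^{-z}-1)F(z)=(1-e^{-z})/z-e^{-z}$ gives (13) almost everywhere. Both sides of (13) are continuous and $m$ has full support, so it holds everywhere.

To prove (14), write $F(H)$ as a Cauchy integral over $\Gamma:=\{-1+te^{\pm i\pi/4}:t\ge0\}$. The function $F$ is holomorphic on $\Gamma$ and to its right, and is $O(1/|z|)$ there. For $z\in\Gamma$, the spectral theorem gives

$$\|(H-z)^{-1}\|_{V^*\to V}\le C,\qquad \|(H-z)^{-1}\|_{L^2(m)\to V}\le C|z|^{-1/2}.$$

Let $\chi$ be piecewise linear with $\chi(y_j)=j$, and put $\omega:=-\theta|\chi-\chi(x)|$ with $\theta\le1$. Then $|\omega'|\le\theta/\delta_j$ on $J_j$, so (15) implies $\int\omega'^2|u|^2dx\le C\theta^2\|u\|_V^2$. Consequently,

$$\Big|\int(e^{-\omega}u)'(e^\omega v)'\,dx-\int u'v'\,dx\Big|\le C\theta\|u\|_V\|v\|_V\qquad(u,v\in V).$$

Take $u:=e^\omega(H-z)^{-1}\phi$. The last display shows that $(H-z)u$ differs from $e^\omega\phi$ by an element of $V^*$ of norm at most $C\theta\|u\|_V$. Hence

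$$\|u\|_V\le C|z|^{-1/2}\|e^\omega\phi\|_{L^2(m)}+C\theta\|u\|_V.$$

For small $\theta$, the last term can be absorbed. Integration over $\Gamma$ then gives $\|e^\omega Q\phi\|_V\le C\|e^\omega\phi\|_{L^2(m)}$. Evaluation at $x$, where $\omega=0$, proves (14). □

### 7.2 Proof of Theorem 1

For Borel $f:J\to[0,1]$, put

$$\mathcal E(f):=\hat m(f)-\int fG(\hat L_n)\,dm,\qquad \phi_i:=fB(\hat L_i).$$

**Decomposition.** Define

$$U_i(f):=\phi_{i-1}(X_i)-\int\phi_{i-1}D_i\,dm+Q\phi_{i-1}(X_i)-Q\phi_{i-1}(X_{i-1}).$$

The function $\phi_{i-1}$ is known at time $i-1$. By (3), (9) and (13), the $U_i(f)$ are martingale differences. Since $D_i(X_i)=0$, we have $\hat m(f)=\sum_i\phi_{i-1}(X_i)$. Summation by parts gives

$$\begin{aligned}\mathcal E(f)={}&\sum_{i=1}^nU_i(f)+Q\phi_0(X_0)-Q\phi_n(X_n)+\sum_{i=1}^nQ(\phi_i-\phi_{i-1})(X_i)\\&-\sum_{i=1}^n\int f\big[G(\hat L_i)-G(\hat L_{i-1})-B(\hat L_{i-1})D_i\big]\,dm.\end{aligned}$$

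Put $Z(f):=\sum_{i=2}^nU_i(f)$, which is linear in $f$.

**The remainder.** The function $B$ is bounded by $2/\ell$ and has Lipschitz constant $2/\ell^2$. The bracket above is therefore at most $\ell^{-2}D_i^2$ in absolute value. By (14), $|Q\phi_i|\le C\ell^{-1}\sqrt M$ and

$$|Q(\phi_i-\phi_{i-1})(X_i)|\le C\ell^{-2}\Big(r(X_i)+\int D_i^2\,dm\Big).$$

It follows that $|\mathcal E(f)-Z(f)|\le C\ell^{-2}\mathcal R$ for all $f$ simultaneously, where

$$\mathcal R:=\sqrt M+\int D_1\,dm+\sum_{i=1}^n\Big(r(X_i)+\int D_i^2\,dm\Big).$$

We have $E\int D_1\,dm\le1$ and $D_1^2\le2D_1$. For the other terms, (8), Lemmas 2-3 and (12) apply. Thus

$$E\mathcal R\le C\Big(\sqrt M+\sum_kw_km_k\Big)\le C\varepsilon. \tag{16}$$

**Moments of the martingale.** Let $q_f(x)^2$ be the right side of (14) with $\phi=f$. Lemma 3 gives

$$m(q_f^2)\le Cm(f),\qquad \sup q_f^2\le Cm(f).$$

Moreover, $|U_i(f)|\le2\ell^{-1}u_i$, where

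$$u_i:=f(X_i)+\int fD_i\,dm+q_f(X_i)+q_f(X_{i-1})$$

depends only on $(X_{i-1},X_i)$. By (8) and Lemma 2,

$$\bar Eu_1^2\le C\nu(f),\qquad \bar Eu_1^4\le C\{\nu(f)+\nu(f)^2\}.$$

Let $v(x):=E_xu_1^2$. The Markov property and (8) give

$$E\Big(\sum_{i\ge1}v(X_i)\Big)^2\le m(v^2)+2m(v)^2\le\bar Eu_1^4+2(\bar Eu_1^2)^2,$$

and also $\sum_{i\ge2}Eu_i^4\le\bar Eu_1^4$. Rosenthal's inequality for martingales now yields

$$EZ(f)^4\le C\ell^{-4}\{\nu(f)+\nu(f)^2\}. \tag{17}$$

**Chaining.** Interpolating linearly across the atoms of $\nu$ gives an increasing family $(f_t)_{t\in[0,1]}$ of functions with values in $[0,1]$ and $\nu(f_t)=t\varepsilon^2$. The family starts at $f_0=0$ and contains every $\mathbf 1_{(0,x]}$. The supremum in (5) is at most $2\sup_t|\mathcal E(f_t)|$.

Choose the integer $p\ge0$ with $2^p\le\varepsilon^2<2^{p+1}$. Both terms in $\mathcal E(f_t)$ increase with $t$, and the second increases by at most $2$ between consecutive multiples of $2^{-p}$. Hence

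$$\sup_t|\mathcal E(f_t)|\le\max_j|Z(f_{j2^{-p}})|+C\ell^{-2}\mathcal R+2.$$

At dyadic level $l\le p$, there are $2^l$ increments of $f_t$, each with $\nu$-integral $2^{-l}\varepsilon^2\ge1$. By (17), the largest corresponding increment of $Z$ has $L^4$ norm at most $C\ell^{-1}\varepsilon2^{-l/4}$. Summing over $l$ and using (16) proves (5).

**Removing $G$.** If $L_n^a\ge2\ell$, then

$$0\le1-G(\hat L_n(a))\le\ell^{-2}(\hat L_n(a)-L_n^a)^2.$$

By (9), $\hat L_i(a)-L_i^a$ is a martingale. The Markov property gives

$$E_x(L_1^a)^2\le2E_xL_1^a\,E_aL_1^a\le2e\,r(a)E_xL_1^a.$$

Also $\bar EL_1^a\le1$ and $\int E_{x_0}L_1^a\,m(da)\le1$. Sum the squared martingale increments, treating the first step as in (16). By (8) and Lemmas 2-3,

$$E\int(\hat L_n(a)-L_n^a)^2\,m(da)\le C\Big(1+\sum_kw_km_k\Big)\le C\varepsilon.$$

Together with (5), this proves (6). □

### 7.3 Proof of Theorem 2

**Lemma 4.** *Let $U\subset J$ be an open interval, $m$ any finite measure and $A$ a Borel set. For complex $|t|\le1/2$ and $|\arg\lambda|\le2\pi/3$, the operator $u\mapsto-\frac12u''+\lambda(1+t\mathbf 1_A)u\,m$ has a Dirichlet Green function $g$ on $U$. It is holomorphic in $(t,\lambda)$ and satisfies*

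$$\sup_y|g(x,y)|\le\|\partial_yg(x,\cdot)\|_{L^2(dy)}\le C$$

*with an absolute constant $C$.*

**Proof.** The numbers $1$, $\lambda$ and $\lambda(1+t)$ lie in a cone of opening at most $5\pi/6$. The modulus of the quadratic form is therefore at least $c\int|u'|^2$. Point evaluation has norm at most one for $\|u'\|_{L^2}$, so the Lax-Milgram theorem gives existence and the bound. The form is holomorphic in the parameters, and hence so is its inverse. □

**Lemma 5.** *Let $g$ be holomorphic on $|t|<1/2$, bounded there by $b$, and nonnegative on $[-1/4,1/4]$. For every integer $d\ge1$ and $t\in[0,1/4]$,*

$$\big(\sqrt{g(t)}-\sqrt{g(0)}\big)^2\le Cd^6\Big(t^2\int_{-1/4}^{1/4}g+b\,2^{-d}\Big).$$

**Proof.** Let $q$ be the Taylor polynomial of $g$ of degree $d$, plus $b2^{-d}$. On $[-1/4,1/4]$ we have $g\le q\le g+2b2^{-d}$. Markov's inequality for polynomials gives $\sup|q''|\le Cd^4\sup q$ and $\sup q\le Cd^2\int q$ on this interval. Thus

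$$R:=\sup q+\sup|q''|\le Cd^6\int q.$$

Nonnegativity implies $|q'(0)|s\le q(0)+Rs^2/2$ for $0\le s\le1/4$, and therefore $|q'(0)|\le C\sqrt{q(0)R}$. It follows that

$$|q(t)-q(0)|\le C\big(t\sqrt{q(0)R}+t^2R\big).$$

Considering $q(0)\ge t^2R$ and $q(0)<t^2R$ separately gives $|\sqrt{q(t)}-\sqrt{q(0)}|\le Ct\sqrt R$. Finally, $|\sqrt q-\sqrt g|^2\le2b2^{-d}$. □

**Proof of (7).** Put $m^t:=(1+t\mathbf 1_A)m$. Let $k_t(x,y)$ be the one-step transition density under $m^t$, with respect to the fixed measure consisting of $m$ and unit masses at $0$ and $1$. Let $\mathsf h^2(x)$ be the squared Hellinger distance between $k_0(x,\cdot)$ and $k_t(x,\cdot)$.

For two Markov chains with the same starting point, the squared total variation distance is at most $C\,E\sum_{i<n}\mathsf h^2(X_i)$. Here $C$ is absolute and the expectation is under the first chain (Kabanov, Liptser and Shiryaev, 1986; Jacod and Shiryaev, 2003, Sec. V.4). By (8), it suffices to prove

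$$\mathsf h^2(x_0)+m(\mathsf h^2)\le Ct^2d^6\sum_kh_k^{-1}+CM^{-2}. \tag{18}$$

**Analyticity.** The eigenfunction expansion expresses a killed transition density at time $1$ as $(2\pi i)^{-1}\int e^\lambda g\,d\lambda$, taken along the rays $\arg\lambda=\pm2\pi/3$. By Lemma 4, $k_t(x,y)$ extends holomorphically to $|t|<1/2$ for $y\in J$, with bound $C$. The martingale property gives

$$k_t(x,1)=x-\int_Jy\,k_t(x,y)\,m(dy),$$

and there is a similar formula at $0$. Hence all values of $k_t$ are holomorphic and bounded by $CM$. Since $2^{-d}\le M^{-8}$, Lemma 5 gives $\mathsf h^2(x_0)\le Ct^2d^6+CM^{-2}$. This is enough for the first term of (18), because $h_k\le1$.

Let $\mathcal Z$ be the set of endpoints of the windows. Write $k_t=k_t^0+k_t^1$, where $k_t^0$ comes from paths that avoid $\mathcal Z$ during the step and $k_t^1$ from paths that hit it. Squared Hellinger distance is subadditive under this splitting.

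For $x\notin A$, $k_t^0(x,\cdot)$ does not depend on $t$. For $x$ in a window $W$, it equals $p^W_{1/(1+t)}(x,\cdot)$, where $p^W$ is the density under $m$ killed on leaving $W$. By Lemma 4 on $W$, both parts of $k_t$ are holomorphic and bounded by $CM$.

**Paths that hit $\mathcal Z$.** Let $z\in\mathcal Z$ be the midpoint of a fast interval of length $\delta$. The tent function of height one on that interval has squared $V$-norm at most $2/\delta+4\tau/\delta\le6/\delta$, where $\tau$ is the crossing time of the interval. Thus $r(z)\ge\delta/6$. Since $E_xe^{-\zeta_z}=g_1(x,z)/r(z)$ and $\int g_1(x,z)\,m(dx)\le1$,

$$\int\Pr\nolimits_x(\zeta_z\le1)\,m(dx)\le C/\delta. \tag{19}$$

The same bound holds for the process with speed measure $m^u$, uniformly in real $|u|\le1/4$. Apply Lemma 5 to $k^1_t(x,y)$ and integrate in $x$ and $y$. The contribution of these paths to $m(\mathsf h^2)$ is at most

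$$Ct^2d^6\sum_kh_k^{-1}+Cd^6M^32^{-d}.$$

**Paths that stay in a window.** Let $(\lambda_j,e_j)$ be the Dirichlet eigenpairs of a window $W$, with $e_1\ge0$. Imposing a zero at the dividing point is a constraint of codimension one. On any interval, the sum of the reciprocal Dirichlet eigenvalues is the trace of the Green kernel, which is twice the crossing time. The min-max principle therefore gives

$$\sum_{j\ge2}\lambda_j^{-1}\le1/d.$$

For $s\ge1/2$, it follows that $\sum_{j\ge2}e^{-\lambda_js}\le e^{-d/2}$. Hence $p_s^W$ differs from $e^{-\lambda_1s}e_1\otimes e_1$ by at most $m(W)e^{-d/2}$ in $L^1(m\otimes m)$. The same bound holds for their squared Hellinger distance.

The squared Hellinger distance between the leading terms at $s=1$ and $s=1/(1+t)$ is

$$\big(e^{-\lambda_1/(2+2t)}-e^{-\lambda_1/2}\big)^2m(e_1)^2\le Ct^2(1-e^{-\lambda_1})\,m(e_1)^2.$$

Now

$$\sum_j(1-e^{-\lambda_j})\,m(e_j)^2=\int_W\Pr\nolimits_x(X\text{ leaves }W\text{ by time }1)\,m(dx),$$

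which is at most $C/h$ by (19), where $h$ is the margin. Summing over windows, these paths contribute at most $Ct^2\sum_kh_k^{-1}+CMe^{-d/2}$. Since $d=\lceil12\log M\rceil$, this proves (18) and (7).

**The second assertion.** Put $a_k:=h_km(W_k)\le M$. The indices with $a_k<1/(2M)$ contribute at most $1/2\le\underline\varepsilon^2/2$ to $\underline\varepsilon^2=\sum_ka_km(W_k)$. The other indices fall into $O(d)$ groups of the form $a\le a_k<2a$, so one group contributes at least $c\underline\varepsilon^2/d$.

Let $A'$ be the union of the windows in that group, and let $\Sigma$ be the sum of their $h_k^{-1}$. Then $\Sigma\le m(A')/a$, and so

$$m(A')^2/\Sigma\ge a\,m(A')\ge c\underline\varepsilon^2/d.$$

Apply (7) to this group with $t:=\eta d^{-3}\Sigma^{-1/2}$. □

### 7.4 Proofs of Theorems 3-4 and Corollary 1

We return to the original time unit. Let $J_k^{\rm mid}$ be the middle third of $J_k$, and let $J_k^u$ be the part of $J_k$ within distance $u$ of an endpoint. Since each cell has crossing time at most $\Delta$,

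$$\delta_k\,m(J_k^{\rm mid})\le9\Delta/2,\qquad m_k\le m(J_k^u)+2\Delta/u\quad(u>0). \tag{20}$$

**Proof of Theorem 3.** Put $\gamma_1:=\alpha/(1+\alpha)$ and $\gamma_2:=1/(1+\beta)$, so that $2\gamma=\gamma_1+\max(\gamma_1,\gamma_2)$.

*Upper bound.* By (20) with $u=\Delta^{1/(1+\alpha)}$, we have $\delta_k\le C\Delta^{\gamma_2}$ and $m_k\le C\Delta^{\gamma_1}$. Hence

$$\sum_kw_km_k^2\le3\min\Big\{\max_km_k^2,\ m(J)\max_k\delta_k\max_km_k\Big\}\le C\Delta^{2\gamma}.$$

Since $\gamma\le1/2$, Theorem 1 gives the claim.

*Two hypotheses.* Put

$$\varrho:=\log(1/\Delta),\quad s:=\Delta/\varrho^2,\quad v:=s^{\gamma_1}/\varrho,\quad h:=\min(v/8,s^{\gamma_2}),\quad b:=v^{1/\alpha}/8,$$

with $b:=0$ if $\alpha=0$. For small $\Delta$, we have $b\le h$ and $bv\le s$. Let $m$ be the restriction to $J$ of the sum of:

- the background measure $\operatorname{dist}(x,v\mathbb Z)^{\beta-1}dx$;
- a mass $v$ spread uniformly over $[kv,kv+b]$ for each $k\ge1$.

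We check that $m$ lies in the class. The added masses give an interval $S$ at most $8|S|^\alpha$ if $|S|\le b$, and at most $|S|+2v\le17|S|^\alpha$ otherwise. The background gives at most $|S|$. If $|S|\ge3v$, the added masses give at least $|S|/3$. If $|S|<3v$, then $S$ contains an interval of length $|S|/12$ at distance at least $|S|/12$ from $v\mathbb Z$, so $m(S)\ge(|S|/12)^\beta$. For large $K$, every measure between $m$ and $2m$ thus belongs to $\mathcal M(\alpha,\beta,K)$.

Consider $W_k:=(kv-2h,kv+2h)$ for those $k$ with $[kv-3h,kv+3h]\subset I$. The two halves of $W_k$, and the open intervals of length $2h$ centered at its endpoints, have crossing times at most $Ch^{1+\beta}+bv\le Cs$. They are fast for small $\Delta$, so $W_k$ is a window with margin $h$. The number of these windows is of order $1/v$, and their union $A$ has $m(A)\ge c$.

Take $t:=\varrho^{-4}\sqrt{vh}$ and $m':=(1+t\mathbf 1_A)m$. By (7),

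$$\|\mathbb P_m-\mathbb P_{m'}\|_{TV}\to0,\qquad m'(I)-m(I)\ge c\,\Delta^\gamma\varrho^{-6}. \tag{21}$$

*The event $\Omega$.* Since $\Omega$ is not observed, one more step is needed. Both $m$ and $m'$ converge weakly to $c_0\,dx$, where $c_0=2$ if $\beta=1$ and $c_0=1$ otherwise. By joint continuity of $\Lambda$, their clocks converge uniformly. Under both hypotheses, therefore, the linearly interpolated observations converge uniformly to $X^*:=Y_{\cdot/c_0}$ on $[0,T]$, and $L_T$ converges uniformly to its local time $L_T^*$, almost surely.

For small $\ell$, the event $\Omega^*:=\{\min_IL_T^*>2\ell\}$ has probability $p>0$. The continuity sets of the law of $X^*$ form an algebra that generates the Borel sets. Choose one of them, $\mathcal O$, such that $\{X^*\in\mathcal O\}$ differs from $\Omega^*$ by probability at most $p/10$. Let $O$ be the event that the interpolated observations lie in $\mathcal O$. Under either hypothesis,

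$$\liminf\Pr(O)\ge9p/10,\qquad \limsup\Pr(O\setminus\Omega)\le p/10.$$

For any data, an estimate of the mass of $I$ misses at least one of $m(I)$ and $m'(I)$ by half their difference or more. By (21), the two probabilities of such an error together with $\Omega$ have sum at least $7p/10-o(1)$. This proves the lower bound. □

**Proof of Theorem 4.** (i) Full support and (20) imply $\max_k\delta_k\to0$. Also $\sum_kw_km_k^2\le3m(J)^2\max_k\delta_k$.

(ii) Taking $u=\underline\sigma\sqrt\Delta$ in (20) gives $m_k\le4\sqrt\Delta/\underline\sigma$. Since $\sum_kw_k\le3$, we obtain $\varepsilon_\Delta^2\le49\Delta/\underline\sigma^2$.

(iii) Doubling and (20) give $\delta_km_k\le C\Delta$ for every cell. Suppose that $J_k$ is not the last cell and that a neighbor $J_j$ is longer. Then $m_j\ge m_k/K$. Since $\delta_km_k\ge4\Delta$, it follows that $\delta_j\le K'\delta_k$ for a constant $K'\ge1$. With $\kappa:=2K'$ we get $w_k\le3\delta_k$, and hence $w_km_k^2\le C\Delta m_k$.

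The last cell has mass at most a constant times that of its predecessor. This follows from doubling if it is the shorter of the two, and from $\delta_km_k\le C\Delta$ otherwise. Since $w_k\le\kappa w_{k-1}$, its term is at most a constant times the preceding one. If there is only one cell, the claim is immediate.

(iv) By (20), $w_k\le C\bar\sigma\sqrt\Delta$. Put $a_k:=\int_{J_k}\sigma^{-3}$. Hölder's inequality gives $m(J_k^u)\le(2u)^{1/3}a_k^{2/3}$. Taking $u=\Delta^{3/4}a_k^{-1/2}$ in (20) gives $m_k^2\le C\sqrt\Delta\,a_k$. Sum over $k$ and use $m(J)\le\bar\sigma\int\sigma^{-3}$.

For sharpness, let $s$ and $\varrho$ be as above, and put $v:=s^{(q-2)/(2q-2)}$. Add to Lebesgue measure a mass $v$ spread over $[z,z+s/v]$, where $z$ is interior to $I$. Then $\sigma\le1$ and $\int\sigma^{-q}\le C$. With $h:=\sqrt s\ge s/v$, the interval $(z-2h,z+2h)$ is a window with margin $h$ for small $\Delta$.

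Apply (7) with $t=\varrho^{-4}\sqrt h$. The total variation distance tends to zero, while the two masses of $I$ differ by at least $\varrho^{-4}vs^{1/4}$. This is of larger order than $\sqrt\Delta$ because $q<3$. Both measures converge weakly to $dx$, so the last step of the preceding proof applies. □

**Proof of Corollary 1.** Let $g_\lambda$ and $\tilde g_\lambda$ be the Green functions of Lemma 4 on the interior of $I$, with $A=\emptyset$, for $m$ and for a finite measure $\tilde m$. By the Tanaka and Feynman-Kac formulas, the Laplace transform of $\pi_m(\cdot,x,k)$ is

$$\{(x-k)^++g_\lambda(x,k)/2\}/\lambda,$$

and similarly for $\tilde m$. The resolvent identity shows that $\pi_m-\pi_{\tilde m}$ has transform

$$\frac12\int g_\lambda(x,y)\,\tilde g_\lambda(k,y)\,(\tilde m-m)(dy).$$

By Lemma 4, for $|\arg\lambda|\le2\pi/3$ the integrand vanishes at the endpoints of $I$ and has total variation at most $C$. Integration by parts bounds the transform by $C\|\tilde m-m\|_I$ on this sector. The transform is also holomorphic and $O(1/|\lambda|)$ there. Inverting it along the rays $\arg\lambda=\pm2\pi/3$ gives

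$$|\pi_m(t,x,k)-\pi_{\tilde m}(t,x,k)|\le C\|\tilde m-m\|_I/t.$$

Take $\tilde m=\hat m$ and apply (6). □
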